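# Logistic and Probit Regression with Unknown Truncation: Exponential Lower Bounds and Matching Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kouridakis, Mehrotra, Kalavasis and Caramanis showed that $\mathrm{poly}(dk/\varepsilon)$ samples suffice for linear regression when the response is truncated to an unknown union of $k$ intervals. They proposed extending this to logistic regression. We show that no such extension exists, and we determine the true dependence on $k$ and $\varepsilon$.

Up to a factor $d\log(d/\varepsilon)$, the sample complexity of truncated logistic regression is $\varepsilon^{-\Theta(k)}$ when $\|w^\star\|=O(1)$, and $2^{\Theta(k)}/\varepsilon^2$ when $\|w^\star\|=\Theta(1)$. For probit regression with $\|w^\star\|=\Theta(1)$ and fixed $k$, it is $\varepsilon^{-2\lceil k/2\rceil}$. The probit lower bound holds for known Gaussian features. The same construction shows that the polynomial guarantee for linear regression fails if responses are rounded to any fixed precision.

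## 1 Introduction

Selection often acts on a quantity that is never recorded. A patient may enter a registry because of the severity of an illness, while the registry stores only a diagnosis. Truncated logistic and probit regression model this situation [IZD20]. A feature vector $x\sim\mathcal D$ has a latent score $z=\langle w^\star,x\rangle+\xi$, where $\xi$ is logistic or Gaussian noise. The sample survives if $z$ lies in a set $S^\star$, and then we see $x$ and the sign of $z$. The goal is to estimate $w^\star$. Its norm matters as well as its direction, since both are needed to compute label probabilities in the untruncated population.

**Prior Work.** When the truncation is known, there are efficient algorithms for linear regression [DGTZ19] and for logistic and probit regression [IZD20]. When $S^\star$ is an unknown union of $k$ intervals, Lee, Mehrotra and Zampetakis [LMZ24] solved linear regression with Gaussian features in time $d^{\mathrm{poly}(k/\varepsilon)}$. Kouridakis et al. [KMKC26] reduced this to $\mathrm{poly}(dk/\varepsilon)$ and allowed unknown sub-Gaussian features. Their first direction for future work is to do the same for the nonlinear models of [IZD20].

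> **Main Question.** Do $\mathrm{poly}(dk/\varepsilon)$ samples still suffice when only the sign of the response is observed? If not, how many are needed?

**Our Contributions.** The answer to the first question is no, even with unlimited computation. We answer the second under the following assumptions. Write $S_+=S\cap[0,\infty)$ and $S_-=S\cap(-\infty,0)$.

**Assumption 1** (Survival Probability). Before truncation, $\Pr[z\in S^\star_+]\ge\alpha$ and $\Pr[z\in S^\star_-]\ge\alpha$.

**Assumption 2** (Sub-Gaussianity and Boundedness). For every unit vector $v$, $\mathbb E_{\mathcal D}\exp(\langle v,x\rangle^2/\sigma^2)\le2$. Also, $r\le\|w^\star\|\le R$.

**Assumption 3** (Identifiability). Every two-dimensional marginal of $\mathcal D$ has density at least $\rho$ on the disc of radius $\rho$ about the origin.

Assumptions 1 and 3 are stronger than their counterparts in [KMKC26], which makes our lower bounds stronger. Assumption 3 holds for all isotropic log-concave distributions with an absolute constant $\rho$ [LV07]. A second-moment condition cannot replace it (Appendix C).

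**Theorem 1.1** (Informal; see Theorems 3.1 and 3.2). *Let $\alpha,\rho,\sigma,R$ be constants. Up to a factor $d\log(d/\varepsilon)$, the number of samples needed to estimate $w^\star$ within distance $\varepsilon$ is as follows.*

| Model | Norm of $w^\star$ | Sample complexity |
|---|---|---|
| Logistic | $O(1)$ | $\varepsilon^{-\Theta(k)}$ |
| Logistic | $\Theta(1)$ | $2^{\Theta(k)}\varepsilon^{-2}$ |
| Probit, fixed $k$ | $\Theta(1)$ | $\varepsilon^{-2\lceil k/2\rceil}$ |

Thus unknown truncation separates two models that are usually interchangeable. With three intervals and $\|w^\star\|=\Theta(1)$, logistic regression has rate $n^{-1/2}$ and probit regression has rate $n^{-1/4}$, up to logarithms. We also show that linear regression with responses rounded to multiples of $h$ needs order $\varepsilon^{-\lfloor kh/2\rfloor}$ samples (Theorem 3.3).

**Technical Overview.** The algorithm of [KMKC26] locates $S^\star$ from gaps between observed responses. Labels show no gaps. They reveal an increasing link function of $\langle w^\star,x\rangle$ whose shape depends on $S^\star$. The direction of $w^\star$ remains easy to learn, so the question is how well a change of $S^\star$ can imitate a change of $\|w^\star\|$.

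**Issue I: Trading Gaussian noise for endpoints.** After rescaling, shrinking $\|w^\star\|$ by $\varepsilon$ adds Gaussian noise of variance about $\varepsilon$. This blurs each endpoint of $S^\star$ over a window of width $\sqrt\varepsilon$. By matching moments, $2\ell-1$ sharp endpoints imitate one blurred endpoint up to error $\varepsilon^\ell$.

**Issue II: Hiding the norm under logistic noise.** That argument is specific to Gaussian noise. For logistic noise we construct *soft* truncations, which keep a score with a probability depending on its value, under which different norms give exactly the same link. They come from means of Dirichlet processes. We then replace them by unions of intervals.

**Issue III: Recovering the norm from a ratio.** Since $\mathcal D$ is unknown, we use only the ratio of the two labels' survival probabilities. For logistic noise this ratio has an imaginary period that encodes the norm, and reading the period from real data costs a factor $2^{O(k)}$. For Gaussian noise we use the algebraic independence of error functions to separate the numerator from the denominator.

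### 1.1 Related Works

**Lower Bounds for Unknown Truncation.** Estimation is impossible for arbitrary survival sets [DGTZ18], and [KTZ19] give a birthday-type lower bound for high-dimensional sets. Diakonikolas et al. [DKPZ24] use moment-matching unions of intervals to prove statistical query lower bounds. For Gaussians truncated by degree-$k$ polynomial threshold functions, Vári-Kakas and Wiedmer [VW26] show that $d^{\Omega(k)}$ samples are necessary and $d^{O(k)}/\varepsilon^2$ suffice. Our bounds are information-theoretic and hold in constant dimension. We know of no earlier bounds specific to the binary models with an unknown union of intervals. Rounding without truncation admits efficient algorithms [KMZZZ26].

**Mixtures and Moment Problems.** Our probit lower bound adapts an idea of Wu and Yang [WY20]. They match the moments of a narrow Gaussian by $k$ atoms to show that the common variance of a $k$-component mixture has rate $n^{-1/(2k)}$. We replace atoms by indicator functions, using Markov's moment problem [KN77]. Our probit upper bound studies clusters of parameters along subsequences, as Heinrich and Kahn [HK18] do for mixtures.

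## 2 Preliminaries and Model

**Notation.** Let $\varphi_v$ be the density of $\mathcal N(0,v)$, let $\varphi=\varphi_1$, and let $\Phi$ be the standard normal distribution function. The logistic density is $\Lambda(t)=1/(2+2\cosh t)$. We identify sets that differ by a null set. We write $\chi[x_1,\dots,x_j]$ for a divided difference, with repeated nodes allowed. For smooth $\chi$ it is continuous in the nodes, and bounded by the supremum of $|\chi^{(j-1)}|/(j-1)!$ over their convex hull.

**Definition 1** (Truncated Binary Regression). Let $f=\Lambda$ in the logistic model and $f=\varphi$ in the probit model. Draw $x\sim\mathcal D$ and $\xi\sim f$ independently, and put $z=\langle w^\star,x\rangle+\xi$. A sample is $(x,y)$ with $y=\operatorname{sign}z$, conditioned on $z\in S^\star$. Both $\mathcal D$ and $S^\star$ are unknown, and $S^\star$ is a union of at most $k$ intervals, possibly unbounded.

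For a set $S$, define
$$F_{S,\pm}(t)=\int_{S_\pm}f(z-t)\,dz,\qquad F_S=F_{S,+}+F_{S,-},\qquad g_S=F_{S,+}/F_S .$$
The observed features have law proportional to $F_{S^\star}(\langle w^\star,x\rangle)\,\mathcal D(dx)$, and $\Pr[y=+\mid x]=g_{S^\star}(\langle w^\star,x\rangle)$.

**Sample Complexity.** Throughout, $d\ge2$. We fix any $\alpha,\rho$ below a small absolute constant and any $\sigma,R$ above a large one. Positive constants $c,C$ depend only on these four numbers, unless subscripts indicate otherwise. Let $n_{\rm logit}(d,k,r,\varepsilon)$ be the least $n$ for which some estimator achieves $\|\hat w-w^\star\|\le\varepsilon$ with probability at least $2/3$ on every logistic instance satisfying Assumptions 1–3. Define $n_{\rm probit}$ likewise.

**Fact 2.1** (Le Cam). *Suppose two instances have parameters more than $2\varepsilon$ apart, and their single-sample laws have $\chi^2$-divergence at most $\kappa$. Then an estimator that succeeds on both needs at least $2/(9\kappa)$ samples.*

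## 3 Our Results

**Theorem 3.1** (Logistic Regression). *For $k\ge2$, $0<r\le1/2$ and $\varepsilon\le r/30$,*
$$\frac{c}{r^{2k-6}\,\varepsilon^{2}}\ \le\ n_{\rm logit}(d,k,r,\varepsilon)\ \le\ \frac{d\log(d/\varepsilon)}{r^{Ck}\,\varepsilon^{2}} .$$
*With no lower bound on the norm, for $\varepsilon\le1/60$,*
$$c\,(30\varepsilon)^{4-2k}\ \le\ n_{\rm logit}(d,k,0,\varepsilon)\ \le\ \varepsilon^{-Ck}\,d\log d .$$

**Theorem 3.2** (Probit Regression). *For $k\ge1$, $0<r\le1/2$ and $\varepsilon\le c_k$,*
$$c_k\,\varepsilon^{-2\lceil k/2\rceil}\ \le\ n_{\rm probit}(d,k,r,\varepsilon)\ \le\ C_{k,r}\,\varepsilon^{-2\lceil k/2\rceil}\,d\log(d/\varepsilon).$$
*The lower bound holds even if $\mathcal D=\mathcal N(0,I)$, the direction of $w^\star$ is known, and only an $O_k(\sqrt\varepsilon)$ fraction of the samples is truncated.*

**Theorem 3.3** (Rounded Linear Regression). *Let $0<h\le1$, $k\ge2/h$ and $\varepsilon\le c_{k,h}$. Suppose that the noise is Gaussian and a surviving sample reveals $(x,h\lfloor z/h\rfloor)$. Then estimating $w^\star$ within $\varepsilon$ needs at least $c_{k,h}\,\varepsilon^{-\lfloor kh/2\rfloor}$ samples. This holds for $\mathcal D=\mathcal N(0,I)$, on instances that meet the assumptions of [KMKC26] with absolute constants.*

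The upper bounds are attained by the following estimator. It uses exhaustive search, and its purpose is to show that the lower bounds have the right order. Admissible sets are defined in Section 3.2.

> **Algorithm 1** (Conditional likelihood over a net)
> 1. Set $\zeta=c/(kn)$ for a small constant $c$.
> 2. List all pairs $(w,S)$ where $w$ lies in a minimal $\zeta$-net of $\{r\le\|w\|\le R\}$, and $S$ is admissible with endpoints in $\zeta\mathbb Z\cap[-1/\zeta,1/\zeta]$.
> 3. Return the pair that maximizes the likelihood of the labels given the features.

**Outline of This Section.** Section 3.1 states the two lemmas behind the lower bounds. Section 3.2 states the two stability estimates behind the upper bounds. The remaining proofs are in Appendices A and B.

### 3.1 Hiding the Norm

The first lemma is a form of Markov's classical theorem [KN77]. It turns a soft truncation into a union of intervals.

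**Lemma 3.4** (Moment Matching). *Let $N\ge1$. Suppose either that $J=[0,1]$ and $u:J\to[0,\frac12]$ has positive integral, or that $J=\mathbb R$, $u=\Phi$ and $N$ is odd. Then some monic polynomial $p$ of degree $N$ satisfies*
$$\int_J v^j\big(\mathbf 1\{p(v)\ge0\}-u(v)\big)\,dv=0\qquad(0\le j<N).$$

*Proof.* Minimize $\int_J(\max(p,0)-pu)$ over monic $p$ of degree $N$. The objective is at least $\int_J|p|\min(u,1-u)$, which is a norm on polynomials, so the objective is coercive. By dominated convergence it is finite and differentiable, and its partial derivatives are the displayed integrals. In the second case, domination holds because bounded coefficients give bounded roots, so $\mathbf 1\{p\ge0\}-\Phi$ has uniformly Gaussian tails. The derivatives vanish at a minimizer. ∎

For logistic noise, substitute $v=\tanh(z/2)$ and $\tau=\tanh(t/2)$. Then $\Lambda(z-t)\,dz=\frac12(1-\tau^2)(1-v\tau)^{-2}dv$. Define
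$$G_u(\tau)=\int_0^1\frac{u(v)\,dv}{(1-v\tau)^2}.$$
For $V\subseteq[0,1]$, the symmetric set $S=\{z:\tanh(|z|/2)\in V\}$ has
$$F_{S,\pm}(t)=\tfrac12(1-\tau^2)\,G_{\mathbf 1_V}(\pm\tau).\tag{1}$$
The next lemma gives soft truncations whose links are rescalings of each other.

**Lemma 3.5** (Soft Truncation Hides the Norm). *Let $\Psi(t)=\frac43t+2\tanh(t/2)$. There are an absolute constant $c_0>0$ and functions $u_\beta:[0,1]\to[0,\frac12]$, for $\beta\in[0.45,0.5]$, with $\int u_\beta=c_0$ and the following properties.*

1. *For all real $t$, $\ \log\big(G_{u_\beta}(\tau)/G_{u_\beta}(-\tau)\big)=\Psi(\beta t)$.*
2. *For all smooth $\chi$, $\ |\int\chi\,(u_\beta-u_{\beta'})|\le C|\beta-\beta'|\sup_{[0,1]}|\chi'|$.*

### 3.2 Recovering the Norm

By Chebyshev's inequality, there is a constant $B$ such that $\Pr[|z|>B]\le\alpha/2$ in every instance. The density of $z$ is at most $1/2$, so both sets $S^\star_\pm\cap[-B,B]$ have length at least $\alpha$. Call a union $S$ of at most $k$ intervals *admissible* if both sets $S_\pm\cap[-B,B]$ have length at least $\alpha/2$.

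In the next two statements, $S_1$ and $S_2$ are admissible, $0<\lambda\le1/2$, and $\gamma_0\le\gamma\le1$. The constant $\gamma_0>0$ is fixed in Appendix B.1.

**Proposition 3.6** (Logistic Stability). *In the logistic model,*
$$\|g_{S_1}(t)-g_{S_2}(\gamma t)\|_{L^2[-\lambda,\lambda]}\ge\lambda^{Ck}(1-\gamma).$$

**Proposition 3.7** (Probit Stability). *In the probit model,*
$$\|g_{S_1}(t)-g_{S_2}(\gamma t)\|_{L^2[-\lambda,\lambda]}\ge c_{k,\lambda}(1-\gamma)^{\lceil k/2\rceil}.$$

Neither statement requires the endpoints to be bounded or separated.

## 4 Conclusion

The polynomial guarantee of [KMKC26] depends on seeing the response accurately. With labels alone, the cost of an unknown survival set is exponential in its number of intervals, and the form of that cost depends on the noise.

Three questions remain. Our bounds differ by a factor $d\log(d/\varepsilon)$, and we do not know whether the dimension enters additively. The constant $C_{k,r}$ in Theorem 3.2 comes from compactness and is not explicit. Finally, we have not shown that these rates can be attained in time polynomial in $d$.

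## A Detailed Proofs of the Lower Bounds

Each construction has two instances with $w_i=\theta_ie_1$ and $|\theta_1-\theta_2|=3\varepsilon$. We write $s=x_1$. The other coordinates are independent of $(s,y)$ and have the same law in both instances, so we ignore them when computing divergences.

### A.1 Probit Regression (Theorem 3.2)

Let $\mathcal D=\mathcal N(0,I)$, $\theta_1=\frac12+3\varepsilon$ and $\theta_2=\frac12$. The rescaled score $z/\theta_i$ is $s$ plus Gaussian noise. This noise has variance $4$ in instance 2 and $4-\delta$ in instance 1, where $0<\delta\le48\varepsilon$.

For an integer $\ell\ge1$, apply Lemma 3.4 to $\Phi$ with $N=2\ell-1$, and let $U=\{p\ge0\}$. Then $U$ is a union of at most $\ell$ closed intervals, the last of which is a right half-line. For every real $b$,
$$\sup_s\big|\mathbf 1_{b+\sqrt\delta U}*\varphi_{4-\delta}(s)-\mathbf 1_{[b,\infty)}*\varphi_4(s)\big|\le C_\ell\,\delta^\ell.\tag{2}$$
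Indeed, since $\varphi_4=\varphi_\delta*\varphi_{4-\delta}$, the difference equals
$$\sqrt\delta\int(\mathbf 1_U-\Phi)(v)\,\varphi_{4-\delta}(s-b-\sqrt\delta v)\,dv .$$
Expand the last factor in powers of $v$. The terms of degree at most $2\ell-2$ integrate to zero, and the remainder is at most $C_\ell(\sqrt\delta|v|)^{2\ell-1}$. This proves (2).

Now take $\ell=\lceil k/2\rceil$. We have $\min U\le0$, because $\int(\mathbf 1_U-\Phi)=0=\int(\mathbf 1_{[0,\infty)}-\Phi)$. Put $b=-\sqrt\delta\min U\geq 0$, and define symmetric sets $S_1,S_2$ by
$$S_{1,+}=\theta_1(b+\sqrt\delta U),\qquad S_{2,+}=\theta_2[b,\infty).$$
The two halves of $S_1$ meet at $0$, so $S_1$ has at most $2\ell-1\le k$ intervals. The set $S_2$ has at most two intervals, and equals $\mathbb R$ when $\ell=1$. In both instances each label survives with probability $\frac12-O_k(\sqrt\varepsilon)$.

The density of $(s,y)$ in instance $i$ is $\varphi(s)q_{i,y}(s)/Z_i$, where $q_{i,y}(s)=F_{S_i,y}(\theta_is)$ and $Z_i$ is the survival probability. By (2), both $\sup|q_{1,y}-q_{2,y}|$ and $|Z_1-Z_2|$ are $O_k(\delta^\ell)$. Also, $q_{2,y}(s)\ge ce^{-s^2/4}$. Hence
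$$\chi^2\le C_k\,\delta^{2\ell}\sum_y\int\frac{\varphi(s)}{q_{2,y}(s)}\,ds\le C_k\,\varepsilon^{2\ell},\tag{3}$$
and Fact 2.1 applies. ∎

### A.2 Rounded Responses (Theorem 3.3)

Keep $\mathcal D,\theta_1,\theta_2,\delta$ as above. Let $m=\lceil1/h\rceil\le2/h$, and let $\ell$ be the largest integer with $m(2\ell-1)\le k$. Then $2\ell\ge\lfloor kh/2\rfloor$. Take $U$ as above for this $\ell$, and put
$$S_2=\bigcup_{j=0}^{m-1}\big[(j+\tfrac14)h,\ (j+\tfrac34)h\big].$$
To obtain $S_1$, replace each component $\theta_2[b,b']$ of $S_2$ by
$$\theta_1\big((b+\sqrt\delta U)\setminus(b'+\sqrt\delta U)\big).$$
For small $\varepsilon$, the second translate is contained in the first. The replacement then has at most $2\ell-1$ intervals and stays in the same rounding cell.

Apply (2) at $b$ and at $b'$. This gives (3), with $y$ ranging over the $m$ cells and constants depending on $k$ and $h$. Fact 2.1 gives the bound.

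It remains to check the assumptions of [KMKC26]. Since $S_2\subseteq[0,2]$ has length at least $1/2$, both survival probabilities exceed an absolute constant. The observed feature density is therefore at most a constant times the Gaussian density. Gaussian anti-concentration then gives $\mathbb E[xx^\top]\succeq cI$ for the observed features. ∎

### A.3 Proof of Lemma 3.5

Let $\nu$ be a measure of mass $2$ on $[0,1]$. Let $P$ be a Dirichlet process with base measure $\nu$, and let $Y=\int v\,P(dv)$ be its mean. We use three facts.

- **(D1)** For $|\tau|<1$, $\ \mathbb E(1-\tau Y)^{-2}=\exp\big(-\int\log(1-\tau v)\,\nu(dv)\big)$ [CR90].
- **(D2)** $Y$ has the law of $\sum_iW_iv_i$, where the $v_i$ are i.i.d. from $\nu/2$. The nonnegative weights $W_i$ sum to one, are independent of the $v_i$, and have a joint law that does not depend on $\nu$ [Set94].
- **(D3)** For a Dirichlet process with any finite base measure $\nu$, $P(A)\sim\mathrm{Beta}(\nu(A),\nu(A^c))$. The normalized restrictions of $P$ to $A$ and $A^c$ are Dirichlet processes with the restricted base measures. These three objects are independent [Fer73].

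**The construction.** Define
$$\psi_\beta(z)=\frac43\beta+\frac2\pi\cdot\frac{\sin\pi\beta}{\cosh\beta z+\cos\pi\beta}.$$
This function decreases on $[0,\infty)$ from $\frac43\beta+\frac2\pi\tan\frac{\pi\beta}2\in[1.14,1.31]$ to $\frac43\beta$. Let $\nu_\beta$ be the measure of mass $2$ on $[0,1]$ with
$$\nu_\beta\big((\tanh(z/2),1]\big)=\psi_\beta(z)\qquad(z\ge0).$$
Its only atoms are at $0$ and $1$, with masses $a_0,a_1\in[0.6,0.9]$. Its median $m$ is continuous in $\beta$, so it stays in a compact subset of $(0,1)$. Let $Y_\beta$ be the corresponding mean.

**Bounded density.** Apply (D3) with $A=[0,m]$. Since $\mathrm{Beta}(1,1)$ is uniform, $Y_\beta$ is conditionally uniform between the means $Y'\le m\le Y''$ of the two normalized restrictions. Let $A_0$ and $A_1$ be the weights that these restrictions give to $0$ and $1$. They are independent, with $A_j\sim\mathrm{Beta}(a_j,1-a_j)$, and
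$$Y''-Y'\ge mA_0+(1-m)A_1\ge2\sqrt{m(1-m)A_0A_1}.$$
Since $a_j\ge0.6$, we have $\mathbb EA_j^{-1/2}\le C$. So $Y_\beta$ has a density bounded by $\mathbb E[1/(Y''-Y')]\le C$. Let $u_\beta$ be $c_0$ times this density, with $c_0$ small enough that $u_\beta\le\frac12$.

**Property 1.** By (D1),
$$\log\frac{G_{u_\beta}(\tau)}{G_{u_\beta}(-\tau)}=\int\log\frac{1+v\tau}{1-v\tau}\,\nu_\beta(dv).$$
For $v=\tanh(b/2)$ with $b\in[0,\infty]$, the $t$-derivative of the integrand is $\int_{-b}^b\Lambda(t-z)\,dz$. By Fubini's theorem, the $t$-derivative of the left side is $\Lambda*\psi_\beta$. The standard Fourier transforms
$$\int e^{i\omega z}\Lambda(z)\,dz=\frac{\pi\omega}{\sinh\pi\omega},\qquad\int\frac{e^{i\omega z}\sin a}{\cosh z+\cos a}\,dz=\frac{2\pi\sinh a\omega}{\sinh\pi\omega}\quad(0<a<\pi)$$
give $(\Lambda*\psi_\beta)(t)=\frac43\beta+4\beta\Lambda(\beta t)=\frac d{dt}\Psi(\beta t)$. Both sides of Property 1 vanish at $t=0$, so they agree.

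**Property 2.** In (D2), use the same weights for $\beta$ and $\beta'$, and couple the $v_i$ by their quantiles. Then
$$\mathbb E|Y_\beta-Y_{\beta'}|\le\tfrac12\sup|\psi_\beta-\psi_{\beta'}|\le C|\beta-\beta'|.\qquad∎$$

### A.4 Logistic Regression (Theorem 3.1)

**The instances.** Let $\theta_1=r$ and $\theta_2=r+3\varepsilon\le1.1r$. Put $\beta_i=r/(2\theta_i)\in[0.45,0.5]$ and $u_i=u_{\beta_i}$, so that $|\beta_1-\beta_2|\le2\varepsilon/r$. Apply Lemma 3.4 to $u_i$ with $N=k-1$, obtaining $p_i$. Set
$$V_i=\{p_i\ge0\}\cap[0,1],\qquad S_i=\{z:\tanh(|z|/2)\in V_i\}.$$
The set $S_i$ has at most $2N$ finite endpoints, and hence at most $k$ intervals.

Write $G_i=G_{u_i}$ and $E_i=G_{\mathbf 1_{V_i}}-G_i$. For $|s|\le1$, the number $\tau_i=\tanh(\theta_is/2)$ satisfies $|\tau_i|\le0.55r$. All estimates below are for $|\tau|\le0.55r$. In this range both $G_i$ and $G_i+E_i$ lie in $[c_0/2,2c_0]$, since $u_i$ and $\mathbf 1_{V_i}$ have integral $c_0$.

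Give $\mathcal D_i$ a density on $[-1,1]^d$ proportional to $1/F_{S_i}(\theta_ix_1)$. The observed features are then uniform on the cube in both instances. By (1), each label survives with probability at least $c_0/8$, and $\mathcal D_i$ is within a constant factor of the uniform law. The uniform law is sub-Gaussian and, up to a constant scaling, isotropic log-concave. So Assumptions 1–3 hold.

**Each error is small.** The power series of $E_i$ starts at degree $N$, and its coefficients are bounded by one. Therefore
$$|E_i(\tau)|+r|E_i'(\tau)|\le Cr^N.\tag{4}$$

**The two errors are close.** We claim that
$$|E_1(\tau)-E_2(\tau)|\le Cr^{N-2}\varepsilon.\tag{5}$$
Let $\Delta=\mathbf 1_{V_1}-\mathbf 1_{V_2}$. Wherever $\Delta\ne0$, it has the sign of $p_1-p_2$, a polynomial of degree at most $N-1$. List the sign changes of this polynomial in $(0,1)$, and pad the list with zeros to get $v_1,\dots,v_{N-1}$. With $q(v)=\prod_j(v-v_j)$, the function $q\Delta$ has constant sign on $[0,1]$. Also, $|q|\le1$ and $|q'|\le N$ there. Moment matching and Property 2 give
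$$\int|q\Delta|=\Big|\int q\,(u_1-u_2)\Big|\le CN\varepsilon/r .$$

Let $K(v)=(1-v\tau)^{-2}$ and $\tilde K(v)=K[v_1,\dots,v_{N-1},v]$. By Newton's formula, $K-q\tilde K$ is a polynomial of degree less than $N$. Hence
$$E_1(\tau)-E_2(\tau)=\int q\tilde K\Delta-\int q\tilde K\,(u_1-u_2).$$
Since $|\tau|/(1-|\tau|)\le0.76r$, the bound on divided differences gives $|\tilde K|+|\tilde K'|\le CN(0.76r)^{N-1}$. Bound the first integral using $\int|q\Delta|$, and the second using Property 2. Both are at most $CN^2(0.76r)^{N-1}\varepsilon/r$, which proves (5).

**Putting everything together.** By (1) and Property 1, the log-odds of the label at $s$ in instance $i$ are
$$\Psi(rs/2)+\log\Big(1+\frac{E_i(\tau_i)}{G_i(\tau_i)}\Big)-\log\Big(1+\frac{E_i(-\tau_i)}{G_i(-\tau_i)}\Big).$$
We have $|\tau_1-\tau_2|\le2\varepsilon$, so Property 2 gives $|G_1(\pm\tau_1)-G_2(\pm\tau_2)|\le C\varepsilon/r$. With (4) and (5), the two log-odds differ by at most $Cr^{N-2}\varepsilon=Cr^{k-3}\varepsilon$.

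All label probabilities lie in $[\frac15,\frac45]$, and the observed feature laws agree. Thus $\chi^2\le Cr^{2k-6}\varepsilon^2$. Fact 2.1 gives the first lower bound. Taking $r=30\varepsilon$ gives the second. ∎

## B Detailed Proofs of the Upper Bounds

### B.1 Reduction to Stability

**Lemma B.1.** *There are constants $c_1,C_1>0$ such that, for admissible $S$ and $|t|\le R$, we have $F_{S,\pm}(t)\ge c_1$ and $c_1\le g_S'(t)\le C_1$.*

*Proof.* The first bound follows from admissibility. The upper bound on $g_S'$ then follows from $|F_{S,\pm}'|\le\int|f'|$. The function $L=-f'/f$ equals $z$ or $\tanh(z/2)$, so it is strictly increasing. We have
$$F_S(t)^2g_S'(t)=\iint_{S_+\times S_-}f(z-t)f(z'-t)\big(L(z-t)-L(z'-t)\big)\,dz\,dz'.$$
The integrand is nonnegative. It is at least $c$ on the pairs with $\alpha/4\le z\le B$ and $z'\geq-B$, which have area at least $\alpha^2/8$. ∎

Fix $\gamma_0=c_1/(2C_1)$.

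**Learning the link.** Rounding $(w^\star,S^\star)$ gives a pair $(w',S')$ on the list of Algorithm 1, with $\|w'-w^\star\|\le\zeta$ and $\Pr[z\in S'\triangle S^\star]\le Ck\zeta$. Replacing $w^\star$ by $w'$ changes the law of $(x,z)$ by at most $C\zeta$ in total variation. The survival probability is at least $2\alpha$, so the law of one sample changes by at most $Ck\zeta$ overall. At a cost of $0.01$ in probability, we may assume that the data come from $(w',S',\mathcal D)$.

Consider a listed pair whose label probability has mean squared error $e$ under the observed feature law. The square root of its single-sample likelihood ratio against $(w',S')$ has expectation at most $1-e/4$. By Markov's inequality, it is selected with probability at most $\exp(-ne/4)$. The logarithm of the size of the list is at most $C(d+k)\log(kn)$. So with probability $0.99$, the output has mean squared error at most
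$$\eta^2:=C(d+k)\log(kn)/n .$$

**Learning the direction.** Name the output and $(w',S')$ as $(w_1,S_1)$ and $(w_2,S_2)$, in the order that makes $\theta:=\|w_1\|\ge\|w_2\|$. Choose orthonormal coordinates $(s,s')$ on a plane containing both vectors, so that
$$\langle w_1,x\rangle=\theta s,\qquad\langle w_2,x\rangle=\gamma\theta s+bs',\qquad|\gamma|\le1 .$$
By Assumption 3 and Lemma B.1, the observed density of $(s,s')$ is at least $c$ on $[-\rho/2,\rho/2]^2$. Hence $g_{S_1}(\theta s)-g_{S_2}(\gamma\theta s+bs')$ has $L^2$ norm at most $C\eta$ on this square. Its derivative in $s'$ has constant sign and absolute value at least $c_1|b|$. This forces $|b|\le C\eta$, and therefore
$$\|g_{S_1}(\theta s)-g_{S_2}(\gamma\theta s)\|_{L^2[-\rho/2,\rho/2]}\le C\eta.\tag{6}$$

**Learning the norm.** If $\gamma<\gamma_0$, the function in (6) has derivative at least $c_1\theta/2$. Then $\|w_1-w_2\|\le2\theta\le C\eta$.

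Otherwise, substitute $t=\theta s$ in (6), and apply Proposition 3.6 or 3.7 with $\lambda=\rho r/2$. Since $\|w_1-w_2\|\le R(1-\gamma)+C\eta$, for $\eta\le1$ we obtain
$$\|w_1-w_2\|\le r^{-Ck}\eta\quad\text{(logistic)},\qquad\|w_1-w_2\|\le C_{k,r}\,\eta^{1/\lceil k/2\rceil}\quad\text{(probit)}.$$
For the stated sample sizes, these bounds and $\zeta$ are at most $\varepsilon/2$.

When $r=0$ in the logistic model, either $\theta\le\varepsilon/4$, in which case $\|w_1-w_2\|\le\varepsilon/2$, or the same argument applies with $\lambda=\rho\varepsilon/8$. This proves all the upper bounds, given the two propositions. ∎

### B.2 Proof of Proposition 3.6 (Logistic Stability)

We use the classical inequalities of Bernstein and Nikolskii. For a polynomial $T$ of degree at most $N$ and any $t\in\mathbb C$,
$$|T(t)|\le(2|t|+1)^N\max_{[-1,1]}|T|,\qquad\max_{[-1,1]}|T|\le(N+1)\Big(\tfrac12\int_{-1}^1|T|^2\Big)^{1/2}.\tag{7}$$

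Let $\Pi_i(u)=\prod_a\frac{u+e^a}{1+e^a}$, where $a$ ranges over the finite endpoints of $S_{i,+}$ and $S_{i,-}$. There are at most $m=2k+1$ factors. Each $F_{S_i,\pm}(t)$ is a signed sum of at most $2k$ terms of the form $1$ or $e^t/(e^t+e^a)$. So
$$P_i(e^t)=\Pi_i(e^t)F_{S_i,+}(t),\qquad Q_i(e^t)=\Pi_i(e^t)F_{S_i,-}(t)$$
define real polynomials of degree at most $m$, whose coefficients have $\ell_1$ norm at most $2k$. Put
$$H(t)=P_1(e^t)Q_2(e^{\gamma t})-Q_1(e^t)P_2(e^{\gamma t}),\qquad M(a)=\max_{t\in\mathbb C,\ |t|\le a}|H(t)|,\qquad\delta=1-\gamma .$$
Then $M(100)\le e^{Ck}$. On $[-1,1]$ we have $|H(t)|\le e^{2m}|g_{S_1}(t)-g_{S_2}(\gamma t)|$, so it suffices to bound the $L^2$ norm of $H$ from below.

**Step 1: The periods differ.** We show that
$$M(10)\ge e^{-C_2k}\delta.\tag{8}$$
Let $j\in\{0,1\}$ be an integer nearest to $\gamma$, and let $\omega=\pi(\gamma-j)$. Then $\pi\gamma_0\delta\le|\omega|\le\min(\pi/2,\pi\gamma)$. For $s\in[0,1]$, put $t=s-i\omega/\gamma$ and $v=e^{\gamma s+i\omega}$. Both $t$ and $t+2\pi i$ have modulus less than $10$. Moreover, $e^{\gamma t}=\bar v$ and $e^{\gamma(t+2\pi i)}=v$. Therefore
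$$H(t)Q_2(v)-H(t+2\pi i)Q_2(\bar v)=2i\,Q_1(e^t)\,|\Pi_2(v)|^2\,\operatorname{Im}\big(F_{S_2,+}\overline{F_{S_2,-}}\big)(\gamma s+i\omega).$$
The left side has modulus at most $e^{Ck}M(10)$. We bound the three factors on the right from below.

First, $Q_1(1)\ge c_1$. As $s$ varies, $e^t$ traces a segment of length $e-1$ in the disc of radius $e$. By (7), after an affine change of variable, some $s$ has $|Q_1(e^t)|\ge e^{-Ck}$. Fix this $s$.

Second, $\operatorname{Re}v\ge0$ and $|v|\ge1$, so $|\Pi_2(v)|^2\ge2^{-m}$.

Third, the integrals defining $F_{S_2,\pm}$ remain valid in the strip $|\operatorname{Im}t|<\pi$. For real $a,a'$, direct calculation gives
$$\operatorname{Im}\Big(\Lambda(a-i\omega)\overline{\Lambda(a'-i\omega)}\Big)=\sin\omega\cdot\frac{\sinh a-\sinh a'+\cos\omega\,\sinh(a-a')}{4(\cosh a+\cos\omega)^2(\cosh a'+\cos\omega)^2}.$$
The fraction is positive when $a>a'$. Take $a=z-\gamma s$ and $a'=z'-\gamma s$, and integrate over $S_{2,+}\times S_{2,-}$. As in Lemma B.1, the result has modulus at least $c|\sin\omega|\ge c'\delta$. This proves (8).

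**Step 2: $H$ grows slowly.** We show that
$$M(100)\le e^{Ck}M(10).\tag{9}$$
In $H$, replace each $e^{j\gamma t}$ by $e^{jt}(1-j\delta t)$. This gives a function $H_0(t)=A_0(e^t)+tA_1(e^t)$, where $A_0,A_1$ are polynomials of degree at most $2m$. For $|t|\le100$ we have $|H-H_0|\le e^{C_3k}\delta^2$.

If $\delta\ge e^{-(C_2+C_3)k}$, then (9) follows from (8) and $M(100)\le e^{Ck}$. Otherwise, (8) gives $|H-H_0|\le M(10)$ for $|t|\le100$, and hence $|H_0|\le2M(10)$ for $|t|\le10$. Now use
$$H_0(t+2\pi i)-H_0(t)=2\pi i\,A_1(e^t),\qquad t\in i[-\pi,\pi].$$
It shows that $|A_1|\le M(10)$ on the unit circle, and then that $|A_0|\le6M(10)$ there. So all coefficients of $A_0$ and $A_1$ have modulus at most $6M(10)$, which gives (9).

**Step 3: Returning to the real line.** This is the standard passage from a growth bound to a Remez-type bound (compare [RY97]). By (9), there is an integer $4\le N\le Ck$ with $M(100)\le2^NM(10)$. Let $T$ be the Taylor polynomial of $H$ of degree $N$. Cauchy's estimates give
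$$|H(t)-T(t)|\le M(10)\,(|t|/50)^N\qquad(|t|\le10).$$
In particular, $\max_{|t|\le10}|T|\ge M(10)/2$. Apply (7), rescaled to $[-\lambda,\lambda]$. We get
$$\Big(\frac1{2\lambda}\int_{-\lambda}^\lambda|H|^2\Big)^{1/2}\ge M(10)\Big(\frac{(\lambda/21)^N}{2(N+1)}-(\lambda/50)^N\Big)\ge M(10)\,(\lambda/50)^N .$$
Combining this with (8) and $\lambda\le1/2$ proves the proposition. ∎

### B.3 Proof of Proposition 3.7 (Probit Stability)

We first show that the ratio of the two survival probabilities determines them up to a common constant. Let $\mathcal V$ be the real span of $1$, the functions $\Phi(bt-a)$ with $b>0$ and $a\in\mathbb R$, and all their derivatives.

**Lemma B.2** (Rigidity). *The functions $\Phi(bt-a)$ and $1$ are linearly independent. Moreover, let $S$ be admissible and let $A_\pm\in\mathcal V$ satisfy $A_+F_{S,-}=A_-F_{S,+}$ on an interval. Then $A_\pm=\mu F_{S,\pm}$ for a constant $\mu$.*

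*Proof.* We use the Ostrowski–Kolchin theorem [Ost46, Kol68]: if $\mathcal K\supseteq\mathbb C$ is a field of meromorphic functions closed under differentiation, and meromorphic functions $y_j$ with $y_j'\in\mathcal K$ are algebraically dependent over $\mathcal K$, then a nontrivial $\mathbb C$-linear combination of the $y_j$ lies in $\mathcal K$.

Let $\mathcal K$ consist of the quotients of finite sums $\sum_jp_je^{q_j}$, with $p_j\in\mathbb C[t]$ and $q_j\in\mathbb R[t]$. It contains all derivatives of positive order of $\Phi(bt-a)$. As $t\to-\infty$, every nonzero element of $\mathcal K$ equals a rational function times some $e^{q(t)}$, up to an exponentially small relative error. To the same accuracy, a nontrivial combination of distinct functions $\Phi(bt-a)$ equals one of its terms.

If such a combination lay in $\mathcal K$, the Mills ratio $\Phi(-x)/\varphi(x)\sim1/x$ would agree with a rational function up to an exponentially small error as $x\to\infty$. This is impossible, because its asymptotic series $\sum_j(-1)^j(2j-1)!!\,x^{-2j-1}$ diverges. So the functions $\Phi(bt-a)$ are algebraically independent over $\mathcal K$.

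Regard them as variables. Then $A_\pm$ and $F_{S,\pm}$ are polynomials over $\mathcal K$ of degree at most one, and their linear terms have constant coefficients. Each $F_{S,\pm}$ has degree exactly one, because $S_\pm$ has a finite endpoint. The two are not proportional over $\mathcal K$, since the factor would be constant, contradicting $g_S'>0$.

By analyticity the assumed identity holds everywhere. Unique factorization gives $A_\pm=\mu F_{S,\pm}$ with $\mu\in\mathcal K$. Comparing linear terms shows that $\mu$ is constant. ∎

Let $I=[-\lambda,\lambda]$ and $J=[-\lambda/2,\lambda/2]$, and let $\|\cdot\|$ be the norm of $L^2(I)$. The next lemma handles endpoints that escape to infinity.

**Lemma B.3** (Far Endpoints). *Fix $m\ge1$. Consider a sequence of functions $X$ with $\int_JX=0$ and $X'=\varphi E$. Suppose $E(t)=\sum_jp_j(t)e^{a_jt}$ for polynomials $p_j$ with $\sum_j(1+\deg p_j)\le m$, and $\min_ja_j\to+\infty$. Then*
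$$\|X\|_{L^2[-\lambda,\lambda/2]}\le o(1)\|X\| .$$
*If instead $\max_ja_j\to-\infty$, the same holds on $[-\lambda/2,\lambda]$.*

*Proof.* Let $h=\lambda/(2m)$, and let $\mathsf T$ be the shift $t\mapsto t+h$. The operator $\prod_j(1-e^{-a_jh}\mathsf T)^{1+\deg p_j}$ annihilates $E$. So there are numbers $\epsilon_i\to0$ with
$$X'(t)=\sum_{i=1}^m\epsilon_i\,\frac{\varphi(t)}{\varphi(t+ih)}\,X'(t+ih).$$
Integrate by parts from $s\in J$ to $t\in[-\lambda,\lambda/2]$. This gives
$$|X(t)-X(s)|\le o(1)\Big(\|X\|+\sum_{i=1}^m\big(|X(t+ih)|+|X(s+ih)|\big)\Big).$$
Average over $s\in J$, then take the $L^2$ norm in $t$. The second claim follows by reflection. ∎

Now let $\ell=\lceil k/2\rceil$, and suppose the proposition is false. Then there is a sequence of triples $(S_1,S_2,\gamma)$, with $\gamma<1$, along which the left side is $o((1-\gamma)^\ell)$. We suppress the sequence index. Put
$$S=S_1,\qquad T=S_2/\gamma,\qquad1+\delta=\gamma^{-2},\qquad F_\pm=\mathbf 1_{S_\pm}*\varphi,\qquad G_\pm=\mathbf 1_{T_\pm}*\varphi_{1+\delta}.$$
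Thus $G_\pm(t)=F_{S_2,\pm}(\gamma t)$. All four functions lie in $[c_1,1]$ on $I$, and
$$\|F_+G_--F_-G_+\|=o(\delta^\ell).\tag{10}$$

Pass to a subsequence along which $\delta$ converges, the numbers of left and right endpoints of $S_\pm$ and $T_\pm$ are fixed, and every endpoint converges in $[-\infty,\infty]$. Call a finite endpoint *near* if its limit is finite, and *far* otherwise. Give an endpoint $a$ the sign $e_a=1$ if it is a left endpoint and $e_a=-1$ if it is a right endpoint. A superscript $0$ denotes a limit. The set $S^0$ is admissible.

**Step 1: Linearization.** By (10) and Lemma B.2, $G^0_+$ is a nonzero multiple of $F^0_+$. By linear independence, their Gaussian widths agree. Hence $\delta\to0$.

By the heat equation, $G_\pm$ is uniformly within $O(\delta^{\ell+1})$ of
$$\tilde G_\pm=\sum_{j=0}^\ell\frac{(\delta/2)^j}{j!}\,\partial_t^{2j}(\mathbf 1_{T_\pm}*\varphi).$$
Put $\Delta_\pm=F_\pm-\mu\tilde G_\pm$, with $\mu$ chosen so that $\int_J\Delta_+=0$. Then $\mu$ is positive and bounded, and (10) gives
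$$\|\Delta_+F_--\Delta_-F_+\|=o(\delta^\ell).\tag{11}$$

Let $a$ and $b$ range over the near endpoints of $S_\pm$ and $T_\pm$ respectively. Define the functional
$$\mathcal L_\pm[\chi]=\sum_ae_a\chi(a)-\mu\sum_be_b\sum_{j=0}^\ell\frac{(\delta/2)^j}{j!}\chi^{(2j)}(b).$$
For each sign, list these endpoints as $x_1,x_2,\dots$, repeating each one $2\ell+1$ times. The functional depends only on the Hermite interpolant of $\chi$ at this list. Newton's formula therefore gives numbers $c_i^\pm$ with
$$\mathcal L_\pm[\chi]=\sum_{i\ge1}c_i^\pm\,\chi[x_1,\dots,x_i].$$

We can now write $\Delta_\pm=N_\pm+X_\pm$, where
$$N_\pm(t)=c_0^\pm+\mathcal L_\pm[\Phi(t-\cdot)]$$
and $X_\pm$ consists of the terms from far endpoints, plus a constant chosen so that $\int_JX_\pm=0$. The far endpoints in $X_\pm$ tend to $\pm\infty$. Since $\varphi(t-a)=\varphi(t)e^{at-a^2/2}$, Lemma B.3 applies to $X_\pm$.

The functions $1$ and $\Phi(t-\cdot)[x_1,\dots,x_i]$ converge uniformly on $I$ to elements of $\mathcal V$. These limits are linearly independent on $J$. Indeed, successive divided differences are linearly independent distributions of compact support. Convolution with $\varphi$ is injective on such distributions, and it produces analytic functions.

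**Step 2: The near coefficients are small.** Let
$$\kappa=\sum_{i\ge0}\big(|c_i^+|+|c_i^-|\big)+\|X_+\|+\|X_-\| .$$
We claim that $\kappa=o(\delta^\ell)$. If not, pass to a subsequence along which the left side of (11) is $o(\kappa)$ and every $c_i^\pm/\kappa$ converges. Then $N_\pm/\kappa$ converges to some $A_\pm\in\mathcal V$.

By Lemma B.3, $X_\pm/\kappa\to0$ in $L^2(J)$. So $A_+F_-^0=A_-F_+^0$ on $J$, and $\int_JA_+=0$. Lemma B.2 forces $A_\pm=0$. By linear independence, every $c_i^\pm$ is $o(\kappa)$.

It follows that $\|X_+F_--X_-F_+\|=o(\kappa)$. On $[0,\lambda]$, Lemma B.3 shows that $X_-$ has norm $o(\kappa)$. Since $F_-\ge c_1$, so does $X_+$. On $[-\lambda,0]$ the same argument applies with the signs exchanged. Hence $\kappa=o(\kappa)$, a contradiction.

The claim implies that, for every fixed smooth $\chi$,
$$\mathcal L_\pm[\chi]=o(\delta^\ell).\tag{12}$$

**Step 3: Too few endpoints.** Together, $S_+$ and $S_-$ have at most $k+1$ intervals. So one of them has at most $\ell$, and by reflection we may assume it is $S_+$. Let $a^*$ be a left endpoint of $S^0_+$. The endpoints $a_1<\dots<a_m$ of $S_+$ that converge to $a^*$ have alternating signs with sum $1$. Thus $m$ is odd, and $m\le2\ell-1$.

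Take a smooth cutoff equal to $1$ near $a^*$ and to $0$ near all other finite limit points. Apply (12) to its products with monomials. This shows that (12) still holds when both sums in $\mathcal L_+$ are restricted to endpoints converging to $a^*$, uniformly over polynomials $\chi$ of degree at most $2\ell$ with bounded coefficients. From now on all sums are restricted in this way.

Taking $\chi=1$ gives $1-\mu\sum_be_b=o(\delta^\ell)$. The signs $e_b$ alternate, so their sum lies in $\{-1,0,1\}$. It must therefore equal $1$, and $\mu=1+o(\delta^\ell)$. In particular,
$$\sum_ae_a\mathbf 1_{[a,\infty)}=\mathbf 1_U\qquad\text{and}\qquad\sum_be_b\mathbf 1_{[b,\infty)}=\mathbf 1_W$$
are indicator functions. Put $u=\mathbf 1_W*\varphi_\delta$.

For a polynomial $\chi$ of degree at most $2\ell$, the inner sum in $\mathcal L_+$ equals $(\chi*\varphi_\delta)(b)$ exactly. Replacing $\mu$ by $1$ and integrating by parts, we get
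$$\int\chi'\,(\mathbf 1_U-u)=o(\delta^\ell).$$

Choose $\chi'(z)=\prod_{i=1}^m(z-a_i)$. This polynomial is nonnegative on $U$ and nonpositive elsewhere, so the integrand is at least $|\chi'|\min(u,1-u)$. The function $u$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$, and it is $\delta^{-1/2}$-Lipschitz. Hence $u\in[\frac14,\frac34]$ on some interval of length $\sqrt\delta/2$.

On such an interval, a monic polynomial of degree $m$ has $L^1$ norm at least $c_m\delta^{(m+1)/2}$. Since $m+1\le2\ell$, the integral is at least $c_k\delta^\ell$. This contradiction completes the proof. ∎

## C Necessity of a Condition Like Assumption 3

Let $x$ be uniform on $\{-1,1\}^d$. Compare the instance $(e_1,\mathbb R)$ with the instance $(0.6e_1,\{z:|z|\ge b\})$. By symmetry, the observed features are uniform in both, and each sample law is determined by the odds of the label at $x_1=1$.

At $b=0$, the second instance has smaller odds than the first. As $b\to\infty$, its odds tend to $e^{1.2}>e$ in the logistic model and to infinity in the probit model. So in either model, some $b$ makes the two sample laws identical. Both instances have constant survival probability and satisfy $\mathbb E[xx^\top]=I$ on the observed data. Thus the second-moment assumption of [KMKC26] does not identify $w^\star$ from labels, even for $k=2$.
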